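\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cpReg}{\mathcal{R}^{\mathrm{cp}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\bigo}{\widetilde{\mathcal{O}}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\begin{center}
{\bf\LARGE Weighted Tallying Bandits of Finite Precision:\\[4pt]
The Price of Not Knowing the Weights}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a weighted tallying bandit, an action's loss is an unknown function of an unknown weighted count of its plays in the last $m$ timesteps. Malik, Igoe, Li and Singh showed that the complete policy regret (CPR) of this model can be exponential in $m$, using weights that take $m$ bits to write down. They recovered tractability by assuming that repeating one action is nearly optimal. We leave the loss functions arbitrary, and ask what happens when the unknown weights lie in $\{1,\dots,W\}$. For two actions, every fixed $W\ge6$, and all horizons $m^{W+2}\le T\le 2^{m^{1/4}}$, we prove that the minimax CPR is $\widetilde\Theta\big(m^{(W-1)/3}T^{2/3}\big)$. The upper bound extends to $K$ actions at the cost of a factor $K$. Already for $W=2$, no guarantee that is polynomial in $m$ can improve the exponent $2/3$, although $\sqrt T$ is attainable for $W=1$. Finally, if the weights are nonincreasing, as when memory decays, then the exponent of $m$ in the horizon needed for learning falls from $\Theta(W)$ to $\Theta(\sqrt W)$.
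\end{abstract}

\section{Introduction}
A person who interacts with a learning algorithm responds to what the algorithm did recently. A worker may need to warm up and may later tire, and a listener may enjoy a genre only when it is played at the right frequency. The tallying bandit~\cite{mls} models such effects by letting an action's loss depend on how often it was played in the last $m$ timesteps. The Weighted Tallying Bandit (WTB) of Malik et al.~\cite{mils} gives each of those timesteps its own unknown weight, so that a recent play can count for more than an old one.

The two models behave very differently. Without weights, regret $\bigo(mK\sqrt T)$ against the best action sequence is attainable for arbitrary loss functions~\cite{mls}. With weights $2^{-1},\dots,2^{-m}$, the regret can be exponential in $m$~\cite{mils}. For this reason Malik et al.\ impose Repeated Exposure Optimality (REO), under which a constant action sequence is nearly optimal. REO suits warm-up effects, but it excludes problems in which actions ought to be rested or rotated.

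The hard weights require a memory that distinguishes exponentially many levels of exposure. A modeler might be content to say that each past play counts strongly, moderately or faintly, without knowing which timesteps are of which kind. We determine the difficulty of such models. Our contributions are as follows.
\begin{itemize}
\item We parameterize WTB by its \emph{precision} $W$, meaning that the weights are unknown integers between $1$ and $W$. For every fixed $W\ge6$ we give an algorithm with complete policy regret (CPR) $\bigo(Km^{(W-1)/3}T^{2/3})$. To our knowledge, this is the first guarantee polynomial in $m$ for unknown weights and arbitrary loss functions.
\item We prove a lower bound that, for two actions, matches the exponents of both $m$ and $T$. It also shows that $T^{2/3}$ is unavoidable once $W\ge2$, unless one accepts a superpolynomial dependence on $m$.
\item We quantify the value of memory decay. The horizon needed for learning is $m^{\Theta(W)}$ in general, and $m^{\Theta(\sqrt W)}$ when the weights are nonincreasing.
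\end{itemize}

\section{Problem Formulation}
\subsection{Weighted Tallying Bandit}
A player chooses actions $a_1,\dots,a_T$ from a set $\X$ of size $K\ge2$. We call the elements of $[m]=\{1,\dots,m\}$ \emph{lags}. The \emph{pattern} of action $x$ at time $t$ is
\[
Y^{t,x}=\{i\in[m]:\ i\le t\text{ and }a_{t-i+1}=x\}.
\]
The pattern of the action being played always contains lag $1$. For a vector $w$ and a set of lags $Y$, we write $w(Y)=\sum_{i\in Y}w_i$.

\begin{definition}[WTB~\cite{mils}]
Each action $x$ has a positive weight vector $w_x\in\mathbb R^m$ and a function $h_x:\mathbb R\to[0,1]$. Playing $x$ at time $t$ has expected loss $h_x(w_x(Y^{t,x}))$. The player observes a fresh random variable in $[0,1]$ with this mean.
\end{definition}
\noindent We call $w_x(Y^{t,x})$ the \emph{tally}. The scale of $w_x$ is immaterial, since it can be absorbed into $h_x$.

\subsection{Complete Policy Regret}
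A \emph{policy} is an element of $\X^T$, and its loss is the sum of its $T$ expected losses. The CPR $\cpReg$ is the loss of the sequence played minus the least loss of any policy. It is always nonnegative.

The exponential lower bound of~\cite{mils} uses weights with $2^{m-1}$ distinct tallies. One might hope that the problem is tractable whenever there are few tallies, for instance when the weights take only two values and so produce at most $(m+1)^2$ tallies. This hope is false.

\begin{proposition}\label{prop:two}
Let $T\ge m\ge8$. For every algorithm there is a WTB with weights in $\{m-1,m\}$ on which $\E[\cpReg]\ge\min\{T,\sqrt{2^{m-1}T}\}/(64m)$.
\end{proposition}
\noindent The proof is in Appendix~\ref{app:needle}. The difficulty comes from the two values being so close, which suggests the following parameter.

\subsection{Finite Precision}
\begin{definition}[Precision and decay]
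A WTB has \emph{precision $W$} if $w_x\in\{1,\dots,W\}^m$ for every $x$. It is \emph{decaying} if every $w_x$ is nonincreasing in the lag.
\end{definition}
\noindent Precision $1$ is the unweighted tallying bandit, and the hard instance of~\cite{mils} has precision $2^{m-1}$. The player knows $m,K,W,T$, and knows neither the weights nor the loss functions. Even for $W=2$, each action has $2^m$ possible weight vectors. Our question is the following.
\begin{center}
\emph{With no assumption on the loss functions, how does the minimax CPR depend on the precision,\\ and does it help to know that memory decays?}
\end{center}
Throughout, $c$ and $C$ are positive constants that depend only on $W$ and may change from line to line. ``Large $m$'' means that $m$ exceeds such a constant. Algorithms may be randomized.

\section{Main Results}
Section~\ref{sec:upper} gives the algorithm, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:decay} treats decaying weights.

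\subsection{A Statistically Efficient Algorithm}\label{sec:upper}
Estimating each of the $2^{m-1}$ patterns is too expensive. Estimating the weights is in general impossible, since an arbitrary $h_x$ may reveal only their parities, or nothing at all. We instead group the lags into classes that the loss treats as interchangeable.

Let $n=m-1$ and $U=\{2,\dots,m\}$. For $Y\subseteq U$ define
\[
f_x^+(Y)=h_x\big(w_x(Y\cup\{1\})\big),\qquad f_x^-(Y)=h_x\big(w_x([m]\setminus Y)\big).
\]
Both depend on $Y$ only through $w_x(Y)$, and either can be sampled at any $Y$ in $m$ timesteps. Every loss of $x$ is a value of $f_x^+$ or $f_x^-$ on a set of size at most $n/2$. Given $\delta\in(0,1/2]$, put $L=\log(KT/\delta)$, and let $C_0$ be a sufficiently large constant depending on $W$. To \emph{estimate to accuracy $e$} means to average $\lceil C_0L/e^2\rceil$ samples. Let $\mu_\ell$ be the law of the following random subset of $U$: draw $p$ uniformly from $[0,\min\{1,4W\ell/n\}]$, then include each lag independently with probability $p$.

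Fix one of the functions $f=f_x^\pm$, an accuracy $\gamma$, and a partition of $U$ into classes $P_1,\dots,P_q$. The \emph{cell} of a set $Y$ with $|Y|\le n/2$ is the vector $N(Y)=(|Y\cap P_k|)_{k\le q}$. Let $F(N)$ be the mean of $f$ over all sets with cell $N$. We can sample $F(N)$ by sampling $f$ at a uniformly random such set. The \emph{tolerance} of a cell is
\[
\eta(N)=\gamma\Big(1+\frac{n}{1+\sum_kN_k}\sum_k\frac{N_k}{|P_k|}\Big).
\]
A class is \emph{small} if it has fewer than $2W^2$ lags. For $u\in[W]^q$, the \emph{$u$-key} of $N$ consists of the number $\sum_ku_kN_k$ together with the entries $N_k$ of the small classes.

\begin{algorithm}[hbt!]
\caption{Group, Estimate and Commit}\label{alg}
\begin{algorithmic}[1]
\Require memory $m$, actions $\X$, precision $W\ge6$, horizon $T$, failure probability $\delta$
\State Set $\gamma=(m^{W-1}/T)^{1/3}$ and $e_\ell=\gamma n/\ell^2$.
\For{each of the $2K$ functions $f=f_x^\pm$}
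\For{each power of two $\ell\in[1,n]$ with $e_\ell<1$}\label{l:start}
\State Draw a family $\mathcal B_\ell$ of $\lceil C_0\ell(n/\ell)^{W-1}L\rceil$ independent sets from $\mu_\ell$.
\State Estimate $f(B\cup\{i\})$ to accuracy $e_\ell$ for all $B\in\mathcal B_\ell$ and $i\in U\setminus B$.
\EndFor\label{l:end}
\State Call $i,i'$ \emph{compatible} if, for every $\ell$ and every $B\in\mathcal B_\ell$ avoiding both, the estimates of $f(B\cup\{i\})$ and $f(B\cup\{i'\})$ differ by at most $2e_\ell$.
\State Partition $U$ into $q\le W$ nonempty classes of pairwise compatible lags. (If this is impossible, use one class.)\label{l:part}
\State For each $u\in[W]^q$ and each $u$-key, estimate $F$ to accuracy $\gamma$ at a cell of least tolerance with that key. Let $F_u$ take this value on all cells with that key.\label{l:keys}
\State For each pair $u,u'$, put a cell maximizing $|F_u-F_{u'}|/\eta$ into a set $\mathcal N$. Obtain estimates $\widehat F$ of $F$ on $\mathcal N$ to accuracy $\gamma$.\label{l:test}
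\State Choose $\widehat u$ minimizing $\max_{\mathcal N}|F_u-\widehat F|/\eta$, and set $\widehat f(Y)=F_{\widehat u}(N(Y))$.\label{l:select}
\EndFor
\State Find $\widehat\pi\in\X^T$ of least loss according to the $\widehat f_x^\pm$. Play $\widehat\pi_t$ at each remaining time $t$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is stated for large $m$. For bounded $m$, we replace its main loop by estimating every value of each $f$ to accuracy $\gamma$.

\begin{theorem}\label{thm:upper}
Let $W\ge6$. On every WTB of precision $W$, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\cpReg\le CK\,m^{(W-1)/3}\,T^{2/3}\log^3(KT/\delta).
\]
\end{theorem}
\noindent The proof is in Appendix~\ref{app:upper}. Smaller precisions are covered by taking $W=6$. Two facts account for the exponent of $m$.

\medskip\noindent\textbf{Every Tally Has a Short Witness.} Let $a$ be the most common weight. Any set of lags contains a subset of at most $W-1$ lags with the same weight modulo $a$. To reproduce a given tally, a random probe therefore needs to be lucky on at most $W-1$ lags.

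\medskip\noindent\textbf{Hard Patterns Cannot Recur Often.} A tally is hard to find only when it comes from a few plays, or a few rests, that fall on lags with unusual weights. Since the window slides, no policy can keep them there. We can thus afford errors as large as $\gamma m$ on these patterns, and still evaluate every policy to within $\bigo(K\gamma)$ per timestep.

\subsection{A Matching Lower Bound}\label{sec:lower}
Algorithm~\ref{alg} explores and then commits. For unweighted tallying bandits this approach is wasteful, and elimination improves $T^{2/3}$ to $\sqrt T$~\cite{mls}. With unknown weights, it is optimal.

\begin{theorem}\label{thm:lower}
Let $W\ge2$, let $m$ be large, and let $m^{W+2}\le T\le2^{m^{1/4}}$. For $K=2$ and every algorithm, there is a WTB of precision $W$ on which
\[
\E[\cpReg]\ge c\,m^{(W-1)/3}\,T^{2/3}/(\log T)^{W+1}.
\]
For each $K\ge3$, the same holds with $m^{(W-2)/3}$ in place of $m^{(W-1)/3}$.
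\end{theorem}
\noindent The proof is in Appendix~\ref{app:lower}. The first action hides about $\log T$ slightly lighter lags, and a player who knows them can collect a small discount. The second action penalizes schedules in which the first has the wrong frequency. At the permitted frequency, the discount appears only if many hidden lags are guessed at once. At a lower frequency, guessing $W$ of them is enough, but each such experiment must be paid for. Some upper limit on $T$ is needed, since generic methods give $\sqrt T$ regret with a factor exponential in $m$~\cite{ortner}. Taking $T$ to be a large power of $m$ gives the following.

\begin{corollary}
Fix $W,K\ge2$, $A>0$ and $\beta<2/3$. No algorithm has expected CPR $O(m^AT^\beta)$ on all WTBs of precision $W$.
\end{corollary}

\subsection{The Value of Memory Decay}\label{sec:decay}
Decay was the original motivation for weighting the tally. It leaves only $O(m^{W-1})$ candidate weight vectors, but the true cost of learning is much smaller than this count.

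\begin{theorem}\label{thm:decay}
Consider decaying WTBs of precision $W\ge9$.
\begin{enumerate}
\item[(a)] There is an algorithm that, with probability at least $1-\delta$, satisfies
\[\cpReg\le CK\,m^{(4\sqrt W+9)/3}\,T^{2/3}\log^3(KT/\delta).\]
\item[(b)] For large $m$ and $T\ge m$, every algorithm has an instance on which
\[\E[\cpReg]\ge\frac cm\min\Big\{T,\sqrt{m^{\lfloor\sqrt W\rfloor-1}T}\Big\}.\]
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:decay}. Under decay, rare weights can be hidden independently only if common weights lie between them. With many common weights, however, sums of rare weights can be rewritten as sums of common ones. These effects balance at $\sqrt W$.

To compare the two settings, let $T^\star$ be the least horizon from which onward the minimax expected CPR with $K=2$ is at most $T/m^2$. The three theorems, with $\delta=1/(2T)$, give the following.

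\begin{corollary}
Fix $W\ge9$ and let $m\to\infty$. For WTBs of precision $W$ we have $T^\star=m^{W+5+o(1)}$. For decaying WTBs of precision $W$ we have $m^{\sqrt W}\le T^\star\le m^{4\sqrt W+15+o(1)}$.
\end{corollary}

\section{Related Work}
\textbf{Tallying Settings.} The closest work is~\cite{mils}, whose guarantee allows arbitrary weights but includes a term $\alpha T$, where $\alpha$ is the slack in REO. It is therefore linear in $T$ for general losses. The unweighted model was studied with arbitrary losses in~\cite{mls} and with increasing losses in~\cite{congested}. There the player knows which patterns share a loss. In our setting this has to be learned.

\medskip\noindent\textbf{Learning With Small Weights.} Abboud et al.~\cite{abboud} and Abasi et al.~\cite{abasi} learn halfspaces in $n$ variables with weights in $\{0,\dots,W\}$ from noiseless membership queries. The former prove a lower bound of order $n^W$, and the latter an upper bound of $n^{O(W)}$. These are the precedents for an exponent linear in $W$. Abasi et al.\ also test variables for symmetry, split zero-sum sequences into short pieces, and query points on which candidates disagree, and we use all three ideas. Their analysis relies on the threshold being monotone and the answers being exact. Our losses are arbitrary and noisy, and our rates depend on the sliding window, which has no counterpart in their model.

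\medskip\noindent\textbf{Related Bandit Settings.} Linear and generalized linear bandits with memory~\cite{clerici,ann} admit $\sqrt T$ regret when the link and the memory mechanism are known~\cite{ann}. Single-index bandits~\cite{dey} have an unknown link, subject to regularity assumptions, and no memory. Costly information is a familiar cause of $T^{2/3}$ regret in partial monitoring~\cite{cls} and in sparse linear bandits~\cite{hao}. Theorem~\ref{thm:lower} shows how unknown weights create it in a tallying problem.

\medskip\noindent\textbf{Other Tools.} Line~\ref{l:select} is a minimum distance rule in the manner of Yatracos~\cite{yatracos}. The proof of Theorem~\ref{thm:decay} uses the Erd\H{o}s--Graham bound on the Frobenius number~\cite{eg}, and random steps with harmonic lengths as in Kleinberg's small-world model~\cite{kleinberg}.

\section{Discussion}
Finite precision makes weighted tallying bandits learnable without any condition on the losses. For two actions and $W\ge6$, each further unit of precision multiplies the minimax CPR by $m^{1/3}$, up to logarithms. Memory decay replaces $W$ by $\sqrt W$ in the exponent, up to a constant factor.

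Several gaps remain. For $2\le W\le5$ and two actions, we only place the exponent of $m$ between $(W-1)/3$ and $5/3$. For $W\ge6$ and fixed $K\ge3$ our bounds differ by $m^{1/3}$, and we have not optimized the dependence on $K$. For decaying weights, the constant multiplying $\sqrt W$ and the best dependence on $T$ are open. Our results assume that $m$ is known, and they are purely statistical: we make no claim that the partitioning and planning steps can be carried out in polynomial time.

\appendix

\section{Analysis of Algorithm~\ref{alg}}\label{app:upper}
We may assume $\gamma\le1$, since otherwise Theorem~\ref{thm:upper} is trivial. In particular $m\le T$. We analyze the main loop as if it were always allowed to finish.

\subsection{Proof of Theorem~\ref{thm:upper}}
We use two lemmas. The first bounds the error on each pattern, and the second limits how often a policy can visit patterns with large error.

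\begin{lemma}\label{lem:learn}
For each $f$, the algorithm uses at most $Cm^{W-2}L^3/\gamma^2$ samples. With probability at least $1-\delta/(2K)$, there is a nonnegative vector $\lambda$ on $U$ with $\lambda(U)\le2W$ such that, whenever $|Y|\le n/2$,
\[
|\widehat f(Y)-f(Y)|\le C\err(Y),\qquad\text{where }\err(Y)=\gamma\Big(1+\frac{n\lambda(Y)}{|Y|+1}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:slide}
Mark any set of integers, and let $Y_t=\{i\in U:t-i+1\text{ is marked}\}$. For every nonnegative $\lambda$,
\[
\sum_{t=1}^T\frac{n\lambda(Y_t)}{|Y_t|+1}\le C\lambda(U)TL.
\]
\end{lemma}
\noindent They are proved in Appendices~\ref{app:learn} and~\ref{app:slide}. Suppose the conclusion of Lemma~\ref{lem:learn} holds for all $2K$ functions, and fix a policy. Apply Lemma~\ref{lem:slide} to $f_x^+$ by marking the times at which the policy plays $x$, and to $f_x^-$ by marking all other integers. Summing over $x$ shows that the estimated loss of every policy is within $CK\gamma TL$ of its true loss.

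The main loop lasts $T_0\le CKm^{W-1}L^3/\gamma^2=CK\gamma TL^3$ timesteps. From time $T_0+m$ onward, the player's patterns are those of $\widehat\pi$. Hence
\[
\cpReg\le T_0+m+CK\gamma TL\le CK\gamma TL^3,
\]
which also holds if $T_0>T$. Substituting the value of $\gamma$ proves the theorem. \done

\subsection{Proof of Lemma~\ref{lem:learn}}\label{app:learn}
For bounded $m$, the lemma follows from Hoeffding's inequality with $\lambda=0$, so let $m$ be large. Scale $\ell$ uses at most
\[
C\ell(n/\ell)^{W-1}L\cdot n\cdot\frac{L\ell^4}{\gamma^2n^2}=\frac{CL^2n^{W-2}\ell^{6-W}}{\gamma^2}
\]
samples, and there are at most $CL$ scales. Each $u$ has at most $Cn$ keys, so Lines~\ref{l:keys} and~\ref{l:test} use at most $CnL/\gamma^2$ samples. As $W\ge6$, the sample bound follows.

Let $w$ be the weight vector behind $f$, and let $s_i$ be the number of lags in $U$ with weight $w_i$. For $i\in P_k$ set $\lambda_i=1/s_i+1/|P_k|$. Then $\lambda(U)\le2W$. Let $v_k$ be a most common weight in $P_k$. We need two further lemmas, proved in Appendices~\ref{app:swap} and~\ref{app:exchange}.

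\begin{lemma}\label{lem:swap}
With probability at least $1-\delta/(2K)$, all estimates made for $f$ have their stated accuracy and the following holds. If $i\ne i'$ lie in the same class, $Y\subseteq U\setminus\{i,i'\}$, $|Y|\le n/2$ and $j=|Y|+1$, then
\begin{equation}\label{eq:swap}
|f(Y\cup\{i\})-f(Y\cup\{i'\})|\le\frac{16\gamma}{j}\Big(1+\frac{n\lambda(Y)}{j}\Big).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:exchange}
Assume~\eqref{eq:swap}. If $|Y|,|Y'|\le n/2$ and the cells of $Y,Y'$ have the same $v$-key, then $|f(Y)-f(Y')|\le C(\err(Y)+\err(Y'))$.
\end{lemma}

Work on the event of Lemma~\ref{lem:swap}. By the definition of $\lambda$, we have $\gamma\le\eta(N(Y))\le\err(Y)$. Since $\lambda(P_k)\le2W$, the mean of $\err$ over the sets with cell $N$ is at most $2W\eta(N)$. Averaging Lemma~\ref{lem:exchange} over cells therefore gives
\begin{equation}\label{eq:avg}
|f(Y)-F(N(Y))|\le C\err(Y)\qquad\text{and}\qquad|F(N)-F(N')|\le C(\eta(N)+\eta(N')),
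\end{equation}
the latter for cells with the same $v$-key.

Write $\|G\|=\max_N|G(N)|/\eta(N)$. Each key is estimated at a cell of least tolerance, so~\eqref{eq:avg} gives $\|F_v-F\|\le C$. Thus $v$ has objective at most $C+1$ in Line~\ref{l:select}, and so does $\widehat u$. The set $\mathcal N$ contains a cell attaining $\|F_{\widehat u}-F_v\|$, so this norm is at most $2(C+1)$. Hence $\|F_{\widehat u}-F\|\le3C+2$, and the first inequality of~\eqref{eq:avg} completes the proof. \done

\subsection{Proof of Lemma~\ref{lem:swap}}\label{app:swap}
The following lemma, proved in Appendix~\ref{app:hit}, shows that the probes reach every tally.

\begin{lemma}\label{lem:hit}
Let $i\ne i'$ and $Y\subseteq U\setminus\{i,i'\}$ with $|Y|\le n/2$. Put $j=|Y|+1$ and $s=\min_{k\in Y}s_k$, with $s=n$ if $Y$ is empty. Let $\ell$ be the largest power of two not exceeding $\min\{n,js\}$. Then
\[
\PP_{B\sim\mu_\ell}\big(i,i'\notin B\text{ and }w(B)=w(Y)\big)\ge\frac c\ell\Big(\frac\ell n\Big)^{W-1}.
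\]
\end{lemma}
\noindent The event in this lemma depends only on $(\ell,i,i',w(Y))$, which takes at most $Cn^4$ values. The number of estimates is at most $Cn^WL^2$. For large $C_0$, Hoeffding's inequality and a union bound show that, with probability at least $1-\delta/(2K)$, all estimates are accurate and each of these events with $e_\ell<1$ occurs for some $B\in\mathcal B_\ell$.

Lags of equal weight are then compatible, so the partition in Line~\ref{l:part} exists. Take $i,i',Y$ as in Lemma~\ref{lem:swap}, and $\ell$ as in Lemma~\ref{lem:hit}. The left side of~\eqref{eq:swap} is at most $4e_\ell$. This is trivial if $e_\ell\ge1$. Otherwise, replace $Y$ by a set $B\in\mathcal B_\ell$ of the same weight avoiding $i,i'$, and use compatibility. Finally, $4e_\ell\le16\gamma n/\min\{n,js\}^2$. If $js\ge n$, this is at most $16\gamma/j$. If $js<n$, then $Y$ is nonempty and $s^{-2}\le\lambda(Y)$, so it is at most $16\gamma n\lambda(Y)/j^2$. \done

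\subsection{Proof of Lemma~\ref{lem:exchange}}\label{app:exchange}
Call $\sum_kv_k|Y\cap P_k|$ the \emph{$v$-sum} of $Y$, and let $z$ be its common value for $Y$ and $Y'$. We may assume $z\ge1$. Every set with $v$-sum $z$ has size between $z/W$ and $z$.

For each class $P_k$ that is not small and meets $Y\cup Y'$, fix a set $G_k\subseteq P_k$ of $2W$ lags of weight $v_k$. At least $|P_k|/W$ lags have this weight, so $\lambda(G_k)\le2W(W+1)/|P_k|$. Every $i\in P_k$ has $\lambda_i\ge1/|P_k|$. Hence $Z=Y\cup Y'\cup\bigcup_kG_k$ satisfies
\begin{equation}\label{eq:Z}
\lambda(Z)\le C(\lambda(Y)+\lambda(Y')).
\end{equation}

Let $d_k=|Y'\cap P_k|-|Y\cap P_k|$, which vanishes on small classes. For each $k$, list $|d_k|$ copies of $\operatorname{sign}(d_k)v_k$. The list has at most $2z$ terms and sum zero. It splits into zero-sum groups of at most $2W$ terms (compare~\cite{abasi}). Indeed, order it by taking a positive term when the running sum is at most zero, and a negative term otherwise. The running sums lie in $\{1-W,\dots,W\}$. If there are more than $2W$ terms, two of the first $2W+1$ running sums coincide, so we can remove a group and repeat.

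Each group prescribes a change in the class counts. Starting from $Y$, we carry out the groups in turn, taking first those that reduce the size. A \emph{swap} replaces one lag of the current set by another lag of $Z$ in the same class. If a group removes $r$ lags from $P_k$, use at most $r$ swaps to make the current set contain $r$ chosen lags of $G_k$. If it adds $r$ lags to $P_k$, use at most $r$ swaps to make the current set avoid $r$ chosen lags of $G_k$. Both are possible because the count in $P_k$ moves monotonically from $|Y\cap P_k|$ to $|Y'\cap P_k|$, and so stays in $[0,|Z\cap P_k|]$. Now remove and add all the chosen lags simultaneously. This preserves the true weight, and hence the value of $f$. After the last group, at most $z$ further swaps lead to $Y'$.

Every set visited lies in $Z$, has $v$-sum $z$, and has size at most $\max\{|Y|,|Y'|\}\le n/2$. There are at most $3z$ swaps, each with $j\ge z/W$ in~\eqref{eq:swap}. Therefore $|f(Y)-f(Y')|\le C\gamma(1+n\lambda(Z)/z)$. The lemma follows from~\eqref{eq:Z}, since $|Y|+1$ and $|Y'|+1$ are at most $2z$. \done

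\subsection{Proof of Lemma~\ref{lem:hit}}\label{app:hit}
Let $X$ be binomial with $k$ trials, success probability $p\le1-1/(4W)$, and mean $\nu$. For each fixed $A$ we have the following, with constants depending on $A$ and $W$.
\begin{enumerate}
\item[(i)] If $\nu$ is large and $x$ is an integer with $|x-\nu|\le A\sqrt\nu$, then $\PP(X=x)\ge c/\sqrt\nu$. This is the de Moivre--Laplace local limit theorem, since the variance lies in $[\nu/(4W),\nu]$.
\item[(ii)] If $\nu\le A$ and $x$ is an integer in $[0,\min\{A,k\}]$, then $\PP(X=x)\ge c\nu^x$. This follows from $\binom kx\ge(k/x)^x$ and $(1-p)^k\ge e^{-4W\nu}$, with $0^0=1$.
\end{enumerate}
Summing (i) over a residue class when $\nu$ is large, and using (ii) otherwise, we get for $a\le W$ and $0\le r\le\min\{W,k\}$ that
\begin{equation}\label{eq:res}
\PP\big(X\equiv r\ (\mathrm{mod}\ a),\ |X-\nu|\le C+\sqrt\nu\big)\ge c\min\{1,\nu\}^r.
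\end{equation}

Let $U'=U\setminus\{i,i'\}$ and $z=w(Y)$. Let $n_b$ count the lags of weight $b$ in $U'$, and let $a$ maximize $n_a$, so that $n_a\ge n/(2W)$. Take a minimal $Y_0\subseteq Y$ with $w(Y_0)\equiv z\pmod a$. Among any $a$ integers, some nonempty subfamily has sum divisible by $a$. Hence $|Y_0|\le W-1$, and $Y_0$ has no lag of weight $a$. Let $r_b$ count the lags of weight $b$ in $Y_0$. If $r_b\ge1$, then $n_b\ge\max\{1,s-2\}\ge s/3$.

We have $z\le Wj\le2W\ell$, $n/2\le w(U')\le Wn$ and $w(U')-z\ge n/4$. Thus
\[
z/w(U')\le\min\{4W\ell/n,\ 1-1/(4W)\}.
\]
Under $\mu_\ell$, the density of $p$ on its range is at least $n/(4W\ell)$. Given $p$, the numbers $X_b$ of lags of weight $b$ in $B\cap U'$ are independent binomials with means $\nu_b=pn_b$. For the values of $p$ used below, $B$ avoids $i,i'$ with probability at least $(4W)^{-2}$, independently of the $X_b$. It remains to bound the probability that $\sum_bbX_b=z$. Let $z_0$ be a large integer depending on $W$.

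\emph{Case $z\ge z_0$.} With probability at least $c\sqrt z/\ell$ we have $p\,w(U')\in[z-\sqrt z,z]$. Fix such a $p$. Then every $\nu_b$ is at most $z$, we have $\nu_a\ge z/(4W^2)$, and $\nu_b\ge cjs/n\ge c\ell/n$ whenever $r_b\ge1$. By~\eqref{eq:res}, with probability at least $c(\ell/n)^{W-1}$, every $b\ne a$ satisfies $X_b\equiv r_b\pmod a$ and $|X_b-\nu_b|\le C+\sqrt z$. In that event $x=(z-\sum_{b\ne a}bX_b)/a$ is an integer within $C\sqrt{\nu_a}$ of $\nu_a$, where $C$ does not depend on $z_0$. For large $z_0$, (i) gives $\PP(X_a=x)\ge c/\sqrt z$. The product of these three probabilities is as required.

\emph{Case $z<z_0$.} With probability at least $c/\ell$ we have $p\in[1/(2n),1/n]$. Then every $\nu_b$ is at most $1$, and $\nu_a\ge1/(4W)$. Since $\ell\le js\le z_0s$, we also have $\nu_b\ge c\ell/n$ whenever $r_b\ge1$. By (ii), with probability at least $c(\ell/n)^{W-1}$ we have $X_b=r_b$ for all $b\ne a$ and $X_a=(z-w(Y_0))/a$. \done

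\subsection{Proof of Lemma~\ref{lem:slide}}\label{app:slide}
Fix $i\in U$ and $j\ge1$. The integers $t-i+1$ with $t\in[T]$ are covered by $\lceil T/n\rceil$ disjoint blocks of $n$ consecutive integers. Suppose that $i\in Y_t$ and $|Y_t|\le j$. The interval $[t-n,t-1]$ contains either the part of the block up to $t-i+1$ or the part from $t-i+1$ onward. So $t-i+1$ is among the first $j$ or the last $j$ marked integers of its block, and there are at most $2j\lceil T/n\rceil$ such $t$. Grouping the times by the dyadic range of $|Y_t|$ gives $\sum_{t:\,i\in Y_t}n/(|Y_t|+1)\le CTL$. Multiply by $\lambda_i$ and sum over $i$. \done

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Notation in this appendix is local. All observations are Bernoulli. We use Pinsker's inequality and the bound $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12-\epsilon))\le4\epsilon^2$ for $\epsilon\le1/4$.

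\subsection{The Instances}
Let $s$ be the least multiple of $W$ with $s\ge\log_2T$. Then $s$ is large and $s\le m^{1/4}+W$. Set
\[
q=4W,\qquad b=\lfloor m/q\rfloor,\qquad k_0=s+1-s/W,\qquad\rho=2(s+1)^2/m\le1/4.
\]
Let $D=b/2$ if $K=2$, and let $D=1$ if $K\ge3$. Define $\epsilon$ and $R$ by
\[
\epsilon^3=\frac{Dm}{3400\,s^3\rho^WT},\qquad R=\frac{\epsilon T}{m}.
\]
From $T\ge m^{W+2}$, $1\le D\le m$ and $\rho^W\ge s^4/m^W$, we get for large $m$ that
\begin{equation}\label{eq:par}
\epsilon\le\frac1{15},\qquad\Big(\frac{s^3\epsilon}{D}\Big)^3\le\frac{s^2}{m},\qquad R^3\ge\frac{cDm^{W-2}T^2}{s^{2W+3}}\ge(4m)^3.
\end{equation}
It suffices to prove a lower bound of $R/16$.

For $0\le k\le s$, let $I_k$ be the set of lags in $(km/(s+1),(k+1)m/(s+1)]$. Form $S$ by choosing one lag uniformly and independently from each of $I_1,\dots,I_s$. The instance indexed by $S$ is as follows.
\begin{itemize}
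\item Action $x_1$ has weight $W-1$ on $S$ and weight $W$ elsewhere. Its expected loss is $\frac12-\epsilon$ if its tally is at most $Wk_0$, and $\frac12$ otherwise.
\item Action $x_2$ has weight $2$ on the first $b$ lags and weight $1$ elsewhere. Its tally is $m+b-\Delta_t$, where $\Delta_t$ counts the times in $(t-m,t]$ at which $x_2$ is not played, counting those in $(t-b,t]$ twice. With $\theta=(s+1)(1+1/q)$, its expected loss is $\frac12$ if $|\Delta_t-\theta|\le3$, and $1$ otherwise.
\item Any other action has unit weights and loss $1$.
\end{itemize}
The \emph{reference instance} is defined in the same way with $S=\emptyset$.

Call a timestep \emph{wasted} if its expected loss is $1$. This depends only on the actions, and not on $S$. Call a play of $x_1$ with pattern $Y$
\begin{itemize}
\item \emph{discounted} if $|Y\cap S|\ge W(|Y|-k_0)$, which means that its expected loss is $\frac12-\epsilon$;
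\item \emph{revealing} if it is discounted and $|Y|>k_0$;
\item \emph{thin} if $|Y|\le s+1-s/(2W)$.
\end{itemize}
The instance differs from the reference exactly on revealing plays. Every discounted play is thin or revealing. Thin and discounted plays have $|Y|\le s+1$, so any $m$ consecutive timesteps contain at most $s+1$ of them. The next lemma, proved in Appendix~\ref{app:waste}, shows that thin plays are expensive.

\begin{lemma}\label{lem:waste}
If a thin play occurs at time $t\ge sm$, then at least $D$ timesteps in $(t-sm,t]$ are wasted.
\end{lemma}

\subsection{Bounding the Regret}
Consider the policy that plays $x_1$ at the times congruent modulo $m$ to $1-i$ for some $i\in S\cup\{1\}$, and plays $x_2$ otherwise. At multiples of $m$ its pattern is $S\cup\{1\}$, which is discounted. This set has one lag in each $I_k$. So every $m$ consecutive timesteps contain $s+1$ plays of $x_1$, and the number in any $b$ consecutive timesteps is within $3$ of $(s+1)/q$. Thus the policy wastes no timestep $t\ge m$. If the algorithm has $V$ wasted timesteps and $H$ discounted plays, it follows that
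\[
\cpReg\ge V/2-\epsilon H+R/2-m/2.
\]
We always have $\epsilon H\le\epsilon(s+1)\lceil T/m\rceil\le4sR$, and $R\ge4m$. Hence $\cpReg\ge R/8$ outside the event
\[
\mathcal E_S=\{V\le16sR\text{ and }H>T/(4m)\}.
\]

Halt the game just before any action that would take the number of wasted timesteps above $16sR$. For each $S$, the halted history determines whether $\mathcal E_S$ occurs. Any $sm$ consecutive timesteps contain at most $2s^2$ thin plays. By Lemma~\ref{lem:waste} and double counting, the number of thin plays in the halted game is at most
\[
2s^2(1+16sR/D)\le Q:=34s^3R/D.
\]
We have $\epsilon^2Q\rho^W=1/100$ by the choice of $\epsilon$, and $Q\le T/(8m)$ by~\eqref{eq:par}.

For fixed $Y$ with $|Y|\le s+1$, a union bound over subsets gives $\PP(|Y\cap S|\ge r)\le\rho^r$. A revealing play needs $|Y\cap S|\ge W$, and it needs $|Y\cap S|>s/2$ if it is not thin. Run the halted game on the reference instance, with $S$ drawn independently, and let $Z$ count the plays that would be revealing for $S$. Then
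\[
\E[Z]\le Q\rho^W+T\rho^{s/2}\le Q\rho^W+1.
\]
On $\mathcal E_S$ we have $Z\ge H-Q\ge T/(8m)$. By Markov's inequality, $\mathcal E_S$ has probability at most $\rho^W+8m/T\le1/4$ in this experiment.

By the chain rule, the divergence from the reference law of the halted history to its law on instance $S$, averaged over $S$, is at most $4\epsilon^2\E[Z]\le1/16$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. So on instance $S$, the event $\mathcal E_S$ has average probability at most $1/2$. Some $S$ therefore has $\E[\cpReg]\ge R/16$. \done

\subsection{Proof of Lemma~\ref{lem:waste}}\label{app:waste}
Suppose fewer than $D$ timesteps of $J=(t-sm,t]$ are wasted. For either value of $D$, only $x_1$ and $x_2$ are then played in $J$, and fewer than $b/2$ timesteps are wasted. Call a timestep \emph{clean} if it plays $x_2$ and is not wasted. A \emph{window} is an interval of $m$ timesteps.

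We first show that almost all of $J$ is clean. A window ending at $t$, or at a clean timestep, has at most $2s$ plays of $x_1$. If such a window lies in $J$, its older half contains a clean timestep, because $2s+b/2<\lfloor m/2\rfloor$. Working backward from $t$, we cover $J$ by at most $2s$ such windows. So $J$ contains at most $4s^2<b/2$ plays of $x_1$, and fewer than $b$ timesteps that are not clean.

Some residue class modulo $b$ is therefore entirely clean in $J$. List its elements in $J$ as $t_1<\dots<t_p$, so that $p\ge sq$ and $t_p>t-b$. Let $g_k\in[0,2s]$ count the times in $(t_k-b,t_k]$ at which $x_2$ is not played. Since $0\le m-qb<q$, cleanness gives
\begin{equation}\label{eq:guard}
|2g_k+g_{k-1}+\dots+g_{k-q+1}-\theta|\le2q\qquad(q\le k\le p).
\end{equation}
Subtracting consecutive instances gives $|g_k-(g_{k-1}+g_{k-q})/2|\le2q$ for $q<k\le p$. If $g_{k-q+1},\dots,g_k$ lie in $[\alpha,\beta]$ and $k+q\le p$, induction on $r\le q$ now shows that
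\[
\alpha+2^{-r}(g_k-\alpha)-4q\ \le\ g_{k+r}\ \le\ \beta-2^{-r}(\beta-g_k)+4q.
\]
So the next $q$ values lie in an interval of length $(1-2^{-q})(\beta-\alpha)+8q$. Applying this $s-1$ times, the last $q$ values lie in an interval of length $2s(1-2^{-q})^{s-1}+8q2^q\le C$. By~\eqref{eq:guard}, each of them is at least $\theta/(q+1)-C=(s+1)/q-C$.

The window ending at $t$ contains the last $q-1$ intervals $(t_k-b,t_k]$. It therefore contains at least $(1-\frac1{4W})(s+1)-C$ plays of $x_1$. For large $s$, this contradicts thinness. \done

\section{Proof of Theorem~\ref{thm:decay}}\label{app:decay}
\subsection{Upper Bound}
As before, we may take $m$ large. Let $r=\lceil2\sqrt W\rceil$. Define a law $\mu$ on subsets of $U$ as follows. With probability $1/2$, draw from $\mu_\ell$ for a uniformly random power of two $\ell\in[1,n]$. Otherwise, draw a length $g$ uniformly from $\{0,\dots,W^2\}$ and a walk $i_1,\dots,i_g$ in $U$, where $i_1$ is uniform and $i_k$ has probability proportional to $1/(1+|i_k-i_{k-1}|)$. Output the union of the walk with an independent uniformly random, possibly empty, interval of $U$.

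\begin{lemma}\label{lem:decay}
Let $w$ be nonincreasing, and let $i,i',Y$ be as in Lemma~\ref{lem:hit}. Then
\[\PP_{B\sim\mu}\big(i,i'\notin B\text{ and }w(B)=w(Y)\big)\ge cn^{-2r-3}.\]
\end{lemma}
\noindent The proof is in Appendix~\ref{app:decayhit}. Replace Lines~\ref{l:start}--\ref{l:end} of Algorithm~\ref{alg} by a single family of $\lceil C_0n^{2r+3}L\rceil$ sets from $\mu$, using $\gamma/n$ in place of $e_\ell$ both there and in the compatibility test. The proof of Lemma~\ref{lem:swap} now bounds the left side of~\eqref{eq:swap} by $4\gamma/n$. So Lemma~\ref{lem:learn} holds with $Cn^{2r+6}L^2/\gamma^2$ samples. With $\gamma=(m^{2r+7}/T)^{1/3}$, the proof of Theorem~\ref{thm:upper} again gives $\cpReg\le CK\gamma TL^3$. Part (a) follows from $2r+7\le4\sqrt W+9$. \done

\subsection{Proof of Lemma~\ref{lem:decay}}\label{app:decayhit}
We use the following theorem of Erd\H{o}s and Graham~\cite{eg}. If $r\ge2$ and the positive integers $a_1<\dots<a_r$ have greatest common divisor $1$, then every integer exceeding $2a_{r-1}\lfloor a_r/r\rfloor-a_r$ is a nonnegative integer combination of them. Consequently, if their greatest common divisor is $d$, every multiple of $d$ exceeding $2a_r^2/r$ is such a combination.

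Let $z=w(Y)$. If $z\ge n/(4W)$, then $\ell\ge cn$ in Lemma~\ref{lem:hit}, and the probability is at least $c/(n\log n)$. So assume $z<n/(4W)$. The lags of weight $b$ in $U$ form an interval, whose length we now denote by $n_b$. Order the weights by increasing $n_b$, breaking ties arbitrarily, and let $a$ be the last. Consider the sets $Y_0\subseteq U\setminus\{i,i'\}$ with
\[
w(Y_0)\le\min\{z,W^2\}\quad\text{and}\quad w(Y_0)\equiv z\pmod a.
\]
A minimal subset of $Y$ satisfying the congruence is one of them. Choose one whose vector of weight counts, in the above order, is lexicographically least. It has no lag of weight $a$.

\medskip\noindent\emph{Claim.} For $\Lambda\ge W^2+2$, there is no chain of weights $a_1<b_1<\dots<a_{2r}<b_{2r}$ in which every $b_k$ occurs in $Y_0$ and $n_{b_k}<\Lambda\le n_{a_k}$.

Suppose there is one. Then $d=\gcd(a_1,\dots,a_r)\le W/r\le r/4$. From $b_{r+1},\dots,b_{2r}$, repeatedly remove nonempty subfamilies with sum divisible by $d$, until fewer than $d$ terms remain. The removed terms sum to a multiple of $d$ exceeding $(3r/4)a_r\ge2a_r^2/r$. This sum is a nonnegative integer combination of $a_1,\dots,a_r$. In $Y_0$, trade one lag of each removed weight for this combination. The total weight stays at most $W^2$, so enough lags of each weight $a_k$ are available outside $\{i,i'\}$. The count vector decreases lexicographically, a contradiction. This proves the claim.

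\medskip Now list the weights in $Y_0$, with multiplicity, as $b_1\le\dots\le b_g$. Put $M_1=n$, and for $k\ge2$ put $M_k=\max\{n_b:b_{k-1}\le b\le b_k\}$. Let $\phi(\Lambda)$ count the indices $k$ with $n_{b_k}<\Lambda\le M_k$. Each such index $k\ge2$ supplies a weight $b\in[b_{k-1},b_k)$ with $n_b\ge\Lambda$, and these weights strictly alternate with the corresponding $b_k$. By the claim, $\phi(\Lambda)\le2r$ for $\Lambda\ge W^2+2$. We always have $\phi\le W^2$. Therefore
\begin{equation}\label{eq:entropy}
\sum_{k=1}^g\log\frac{M_k}{n_{b_k}}=\int_1^n\phi(\Lambda)\,\frac{d\Lambda}{\Lambda}\le2r\log n+C.
\end{equation}

Say that step $k$ of the walk succeeds if it lands on an unvisited lag of weight $b_k$ other than $i,i'$. Given that earlier steps succeed, there are at least $\max\{1,n_{b_k}-W^2-2\}\ge cn_{b_k}$ such lags. For $k\ge2$, each is at distance less than $WM_k$ from $i_{k-1}$, because $w$ is monotone. So every step succeeds with conditional probability at least $cn_{b_k}/(M_k\log n)$. By~\eqref{eq:entropy}, with probability at least $cn^{-2r}(\log n)^{-W^2}\ge cn^{-2r-1}$, the walk has length $g$ and all its steps succeed.

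Finally, the lags of weight $a$ other than $i,i'$ contain an interval of length at least $(n/W-2)/3>z$. With probability at least $cn^{-2}$, the random interval is a subinterval of it of length $(z-w(Y_0))/a$. The output then avoids $i,i'$ and has weight $z$. \done

\subsection{Lower Bound}
We use a standard hidden-pattern argument, proved in Appendix~\ref{app:needle}.

\begin{lemma}\label{lem:needle}
Let $T\ge m$, and consider $M\ge16m$ distinct patterns containing lag $1$. Suppose each such pattern $S$ has a weight vector $w^S$ under which no other pattern containing lag $1$ has the same tally. Then every algorithm has $\E[\cpReg]\ge\min\{T,\sqrt{MT}\}/(64m)$ on some WTB in which all actions use one of the vectors $w^S$.
\end{lemma}

Let $d=\lfloor\sqrt W\rfloor\ge3$. Split $U$ into $d-1$ intervals of nearly equal length, and choose a lag $\sigma_k$ in the $k$th. Give $\sigma_k$ weight $(d-k)d+1$. Give every other lag of $[m]$ weight $(d-k)d$, where $k$ is the number of chosen lags before it. These weights are nonincreasing and lie in $[W]$.

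Let $S=\{1,\sigma_1,\dots,\sigma_{d-1}\}$. The tally of a pattern is congruent modulo $d$ to the number of chosen lags in it. A pattern containing lag $1$ with the same tally as $S$ must therefore contain $S$, and so equals $S$. There are at least $cm^{d-1}\ge16m$ choices of $S$, and Lemma~\ref{lem:needle} proves part (b). \done

\section{Proofs of Proposition~\ref{prop:two} and Lemma~\ref{lem:needle}}\label{app:needle}
For the proposition, let $S$ be any of the $2^{m-1}\ge16m$ patterns containing lag $1$. Use weight $m-1$ on $S\cap U$ and weight $m$ elsewhere. The tally of $Y$ is $m|Y|-|Y\cap S\cap U|$. The subtracted term is less than $m$, so the tally determines both $|Y|$ and $|Y\cap S\cap U|$. Among patterns containing lag $1$, only $S$ has the tally of $S$, and Lemma~\ref{lem:needle} applies. \done

\medskip For the lemma, let $\epsilon=\frac18\min\{1,\sqrt{M/T}\}$. Let $\PP_0$ be the law of the game when all observations are $\mathrm{Ber}(\frac12)$. Let $\PP_S$ be the law when all actions use $w^S$ and the mean of $x_1$ at tally $w^S(S)$ is lowered to $\frac12-\epsilon$. Let $H_S$ count the plays of $x_1$ with pattern $S$. Since $\sum_SH_S\le T$, some $S$ has $\E_0[H_S]\le T/M$. For this $S$,
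\[
\PP_0\big(H_S\ge T/(4m)\big)\le\tfrac14\qquad\text{and}\qquad\mathrm{KL}(\PP_0\,\|\,\PP_S)\le4\epsilon^2T/M\le\tfrac1{16}.
\]
By Pinsker's inequality, $\PP_S(H_S<T/(4m))\ge1/2$. A policy of period $m$ has $H_S\ge\lfloor T/m\rfloor\ge T/(2m)$. Hence $\E_S[\cpReg]\ge\epsilon T/(8m)$. \done

\end{document}
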